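# The Cost of Estimating the Minimal Backward Error in Preconditioned LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiránek and Titley-Peloquin estimate the minimal backward error of an LSQR iterate by running a few more iterations. We determine how far this idea extends to right-preconditioned LSQR, in exact arithmetic, when the matrix and the preconditioner are available only through products and solves. Suppose that known singular value bounds limit the original and preconditioned condition numbers to $\kappa$ and $\chi$, with $1<\chi<\kappa$. For fixed $\chi$, we construct two problems whose entire LSQR runs coincide, although their backward errors differ by a factor of order $\sqrt\kappa$ at every step before termination. We then allow $q$ arbitrary extra products, in sufficiently large dimension. The best factor within which a deterministic method can always bracket the Karlson–Waldén estimate of the backward error is exactly $\coth\big(q\operatorname{artanh}(1/\sqrt{\kappa\chi})\big)$. The same value holds for the backward error itself up to a factor $\sqrt2$, and randomization saves at most a constant factor in the cost of a bracket of ratio 2 or more. Thus a fixed reduction of the energy norm of the error costs $\mathcal O(\chi)$ products, whereas finding the order of magnitude of the backward error costs $\Theta(\sqrt{\kappa\chi})$ in the worst case.

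**Keywords** linear least squares, LSQR, preconditioning, stopping criteria, backward error, matrix-vector complexity.

**Mathematics Subject Classification** 65F08, 65F10, 65F20, 65Y20.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, let $b\in\mathbb R^m$, and let $\hat x$ solve the least squares (LS) problem

$$\min_x\|b-Ax\|_2. \tag{1}$$

For a weight $\theta\in(0,\infty]$, the minimal backward error of an approximation $x$ is

$$\mu(x,\theta)\equiv\min\big\{\|[\Delta A,\theta\Delta b]\|_F:\ (A+\Delta A)^T[b+\Delta b-(A+\Delta A)x]=0\big\}, \tag{2}$$

where $\theta=\infty$ forces $\Delta b=0$. Waldén, Karlson and Sun [22] found a formula for $\mu$, and Chang, Paige and Titley-Peloquin [2] showed that it gives a nearly optimal stopping test.

Jiránek and Titley-Peloquin [15] made this test practical for LSQR [18]. From $d$ further iterations they obtain bounds on $\mu$, and also an estimate of the projected residual, with no inner iteration. For the latter they observe that a good preconditioner usually permits a small delay $d$. Under right preconditioning the projected residual is unchanged, but $\mu$ is not, so their backward error bounds then describe the preconditioned problem. In this paper we ask whether any method can do for the original problem what they did without a preconditioner, and at what cost.

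Several earlier results bear on this question. Papež and Tichý [19] estimate the projected residual in preconditioned LSQR, and note that the corresponding techniques for the Euclidean error do not survive preconditioning. Scott and Tůma [20] compare stopping tests in the preconditioned setting. Gratton, Jiránek and Titley-Peloquin [11] show that the usual simple upper bounds can all exceed $\mu$ at once, by a factor that grows with the condition number. Accurate estimates are available from an inner LSQR iteration [12], or from the singular value decomposition of a sketch with at least $n$ rows [8, 14]. These works study particular estimates. Lower bounds for all matrix-vector algorithms are known for solving linear systems, for estimating spectral sums, and for attaining a small backward error [1, 3, 6, 7], in models without a preconditioner. We know of no such bound for estimating $\mu$ when a preconditioner is given.

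Section 2 recalls the necessary background and defines the cost of an estimate. In Section 3 we show by an example that no delay is sufficient. In Section 4 we analyze an inner iteration which either uses the preconditioner or discards it, according to an explicit threshold. Section 5 contains our main results. Theorem 5.1 shows that, in the worst case and in large enough dimension, no deterministic method brackets the Karlson–Waldén estimate more tightly than this iteration. Theorem 5.2 gives a lower bound of the same order for randomized methods.

We write $P_A$ for the orthogonal projector onto the range of $A$, $e_j$ for the $j$-th coordinate vector, $\otimes$ for the Kronecker product, and $[X;Y]$ for $X$ stacked on $Y$. Exact arithmetic is assumed throughout.

## 2 Preconditioned LSQR and the Backward Error

Let $M\in\mathbb R^{n\times n}$ be nonsingular. Preconditioned LSQR bidiagonalizes $AM^{-1}$, generating unit vectors by

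$$\begin{aligned}\beta_1u_1&=b,&\alpha_1v_1&=M^{-T}A^Tu_1,\\ \beta_{j+1}u_{j+1}&=AM^{-1}v_j-\alpha_ju_j,\qquad&\alpha_{j+1}v_{j+1}&=M^{-T}A^Tu_{j+1}-\beta_{j+1}v_j.\end{aligned} \tag{3}$$

The iterate $x_k$ minimizes the norm of $r_k\equiv b-Ax_k$ over $M^{-1}\operatorname{span}\{v_1,\dots,v_k\}$. For nonzero $x_k$ and $r_k$, define

$$\omega_k\equiv\frac{\|r_k\|_2}{(\theta^{-2}+\|x_k\|_2^2)^{1/2}},\qquad \nu(x_k,\theta)\equiv\frac{\omega_k}{\|r_k\|_2}\big\|(A^TA+\omega_k^2I)^{-1/2}A^Tr_k\big\|_2. \tag{4}$$

This is the estimate of Karlson and Waldén [16]. In the following lemma the constant $\sqrt2$ is from [10], and the middle bound is from [13, Theorem 4.8]. The vector $x_k$ need not be an LSQR iterate.

**Lemma 2.1.** *With the notation above,*

$$\nu(x_k,\theta)\le\mu(x_k,\theta)\le\Big(1+\frac{\|P_Ar_k\|_2}{\|r_k\|_2}\Big)^{1/2}\nu(x_k,\theta)\le\sqrt2\,\nu(x_k,\theta). \tag{5}$$

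Fix $0<\underline\sigma<\bar\sigma$ and $\chi\ge1$, and put $\kappa\equiv\bar\sigma/\underline\sigma$. We call a problem $(A,M,b)$ *admissible* if, for all $z$,

$$\underline\sigma\|z\|_2\le\|Az\|_2\le\bar\sigma\|z\|_2,\qquad \|Mz\|_2\le\|Az\|_2\le\chi\|Mz\|_2. \tag{6}$$

For $c>1$ and an integer $q\ge1$, let

$$\zeta(c)\equiv\frac{c-1}{c+1},\qquad F_q(c)\equiv\frac{1+\zeta(c)^q}{1-\zeta(c)^q}=\coth\Big(q\operatorname{artanh}\frac1c\Big). \tag{7}$$

The inequalities $\tanh qy\le q\tanh y$, $\coth y\le1+1/y$ and $\operatorname{artanh}(1/c)\ge1/c$ give

$$c/q\le F_q(c)\le1+c/q. \tag{8}$$

On a positive interval whose endpoints have ratio $c^2$, the shifted Chebyshev polynomial $\pi_q$ of degree $q$, normalized by $\pi_q(0)=1$, satisfies

$$|\pi_q|\le\varepsilon_q\equiv\frac{2\zeta(c)^q}{1+\zeta(c)^{2q}}. \tag{9}$$

The delayed estimate of [15, §4] is $\lambda_d(x_k)\equiv(\|r_k\|_2^2-\|r_{k+d}\|_2^2)^{1/2}$, which LSQR accumulates from its scalars. A standard argument shows that it benefits fully from preconditioning.

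**Lemma 2.2.** *If the condition number of $AM^{-1}$ is at most $c>1$, then for $k\ge0$ and $d\ge1$,*

$$\lambda_d(x_k)\le\|P_Ar_k\|_2\le F_{2d}(c)\,\lambda_d(x_k). \tag{10}$$

*Proof.* Put $D\equiv AM^{-1}$. The vector $\pi_d(DD^T)r_k$ is among the residuals over which step $k+d$ minimizes. All residuals have the same component orthogonal to the range of $A$, so $\|P_Ar_{k+d}\|_2\le\varepsilon_d\|P_Ar_k\|_2$. Now use $\lambda_d^2=\|P_Ar_k\|_2^2-\|P_Ar_{k+d}\|_2^2$ and $1-\varepsilon_d^2=F_{2d}(c)^{-2}$. $\square$

We next specify the methods under consideration. An *estimator* receives $\underline\sigma,\bar\sigma,\chi,\theta,b,x_k,r_k$ and the *history* of $x_k$. The history consists of $u_j,\beta_j$ for $j\le k+1$ and $v_j,\alpha_j,A^Tu_j,M^{-1}v_j$ for $j\le k$. All further information comes from *products*. A product is the multiplication of one vector by one of

$$\begin{bmatrix}A\\ M\end{bmatrix},\qquad\begin{bmatrix}AM^{-1}\\ M^{-1}\end{bmatrix}, \tag{11}$$

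or by the transpose of one of these. The vectors may be chosen adaptively, and all other computation is free.

In particular, a multiplication by $A$, $M$, $M^{-1}$, $AM^{-1}$, or any of their transposes, costs one product. If $A$ and $M^{-1}$ are instead charged separately, our lower bounds remain valid and the counts in our upper bounds at most double.

An estimator *brackets* a quantity *within a factor $F$* if it returns a number $\ell$ such that the quantity lies in $[\ell,F\ell]$.

## 3 Why a Delay Is Not Enough

In this section we show that (10) has no analogue for $\mu$, even if every vector from a complete run of LSQR is kept. The convergence curve of the example can be prescribed.

We shall twice use the matrices

$$W(C)\equiv\begin{bmatrix}I&C\\0&I\end{bmatrix},\qquad W(C)^{-1}=W(-C). \tag{12}$$

Their singular values lie between $(1+\|C\|_2)^{-1}$ and $1+\|C\|_2$. For $s\equiv[0;e_1]$ and $t>0$, we have $W(C)^Ts=s$, and taking a Schur complement gives

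$$s^T\big(W(C)^TW(C)+tI\big)^{-1}s=e_1^T\Big((1+t)I+\frac t{1+t}C^TC\Big)^{-1}e_1. \tag{13}$$

**Theorem 3.1.** *Let $H$ be a square matrix with singular values in $[1,\chi]$, let $\|g\|_2=1$, and let $y_k$ be the LSQR iterates for $Hy=g$. Given $\theta$ and $\kappa\ge6\chi$, there are two problems $(A_\pm,M_\pm,b)$, admissible for common bounds with $\bar\sigma/\underline\sigma=\kappa$, with the following properties.*

*(i) All scalars in (3), and all vectors $u_j$, $v_j$, $A^Tu_j$, $M^{-1}v_j$, $x_j$, $r_j$, are the same for both problems throughout the run. Moreover, $\|P_Ar_k\|_2=\|g-Hy_k\|_2$.*

*(ii) At every step $k\ge1$ with $x_k\ne\hat x$, their minimal backward errors satisfy*

$$\frac{\mu_+(x_k,\theta)}{\mu_-(x_k,\theta)}\ge\frac{\sqrt\kappa}{11\chi^{5/2}}. \tag{14}$$

*Proof.* Define $L\ge1$ by $\kappa=6\chi L^2$, and put $\tau\equiv(\theta^{-2}+1+L^2)^{1/2}$. Let $W_\pm\equiv W(C_\pm)\in\mathbb R^{3\times3}$, with $C_-\equiv[L,0]$ and $C_+\equiv[L,L]$. Set

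$$A_\pm\equiv\begin{bmatrix}H\otimes W_\pm\\0\end{bmatrix},\qquad M_\pm\equiv I\otimes W_\pm,\qquad b\equiv\begin{bmatrix}g\otimes e_2\\ \tau\end{bmatrix}.$$

Both problems are admissible with $\underline\sigma=(1+\sqrt2L)^{-1}$, since $\chi(1+\sqrt2L)^2\le\kappa$.

The preconditioned matrix is $[H\otimes I;0]$ in both cases. By induction, each $v_j$ and the first block of each $u_j$ have the form $z\otimes e_2$. Furthermore,

$$W_\pm^Te_2=e_2,\qquad W_\pm^{-1}e_2=[-L,1,0]^T\equiv w.$$

Hence $x_k=y_k\otimes w$ and $r_k=[(g-Hy_k)\otimes e_2;\tau]$, and (i) follows.

The vectors $Hy_k$ are projections of $g$ onto nested subspaces, and

$$\|Hy_1\|_2=\|H^Tg\|_2^2/\|HH^Tg\|_2\ge1/\chi.$$

Thus $\chi^{-2}\le\|y_k\|_2\le1$. It follows that $\theta^{-2}+\|x_k\|_2^2\in[\tau^2/\chi^4,\tau^2]$. Since $\|r_k\|_2^2\in[\tau^2,2\tau^2]$, we obtain $1\le\omega_k^2\le2\chi^4$.

Let $\psi_\pm(t)$ denote (13) for $C=C_\pm$. Inserting the singular value decomposition of $H$ in (4) gives

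$$\nu_\pm^2=\sum_i\gamma_i\,\psi_\pm(t_i),\qquad t_i\equiv\omega_k^2/\sigma_i(H)^2\in[\chi^{-2},2\chi^4].$$

The weights $\gamma_i\ge0$ are the same for both problems, and they do not all vanish if $x_k\ne\hat x$.

From (13) we have $\psi_-(t)\le(1+t)/(tL^2)$. The projection of $e_1$ onto the null space of $C_+$ has squared norm $1/2$, so $\psi_+(t)\ge1/(2+2t)$. Therefore

$$\frac{\psi_+(t_i)}{\psi_-(t_i)}\ge\frac{L^2}{2(t_i+2+1/t_i)}\ge\frac{L^2}{10\chi^4}.$$

Lemma 2.1 now gives $\mu_+/\mu_-\ge L/(\sqrt{20}\chi^2)$, which implies (14). $\square$

The norms of $A_+$ and $A_-$ differ by at most a factor $\sqrt2$, so passing to relative backward errors does not remove the gap. To distinguish the two problems, an estimator must perform products that LSQR never performs.

## 4 Estimating $\mu(x_k,\theta)$ with Extra Products

Write $\omega\equiv\omega_k$ and define

$$\kappa_{\rm u}\equiv\Big(\frac{\bar\sigma^2+\omega^2}{\underline\sigma^2+\omega^2}\Big)^{1/2},\qquad \kappa_{\rm p}\equiv\frac{\kappa\chi}{\kappa_{\rm u}},\qquad \kappa_*\equiv\min\{\kappa_{\rm u},\kappa_{\rm p}\}. \tag{15}$$

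All three exceed 1. As we show below, the first two bound the condition numbers of the unpreconditioned and preconditioned damped matrices

$$D_{\rm u}\equiv[A;\omega I],\qquad D_{\rm p}\equiv D_{\rm u}M^{-1}.$$

The next theorem combines the inner iteration of Grcar, Saunders and Su [12] with classical bounds for quadratic forms; see [9]. We include it because its constant turns out to be optimal.

**Theorem 4.1.** *For every $q\ge1$ there is a deterministic estimator which uses $q$ products and, on every admissible problem, returns $\ell$ such that*

$$\ell\le\nu(x_k,\theta)\le F_q(\kappa_*)\,\ell,\qquad \ell\le\mu(x_k,\theta)\le\sqrt2\,F_q(\kappa_*)\,\ell. \tag{16}$$

*Proof.* The squared singular values of $D_{\rm u}$ lie in $[\underline\sigma^2+\omega^2,\bar\sigma^2+\omega^2]$. By (6),

$$(1+\omega^2/\bar\sigma^2)\|Mz\|_2^2\le\|D_{\rm u}z\|_2^2\le\chi^2(1+\omega^2/\underline\sigma^2)\|Mz\|_2^2,$$

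which encloses those of $D_{\rm p}$. The endpoint ratios of these two intervals are $\kappa_{\rm u}^2$ and $\kappa_{\rm p}^2$. Let $D$ be the matrix with the smaller ratio. Multiplication by $D$ or $D^T$ costs one product.

Put $f\equiv[\omega r_k/\|r_k\|_2;0]$ and $g\equiv D^Tf$. The two damped matrices have the same range, so in either case

$$\nu^2=\|P_Df\|_2^2=g^T(D^TD)^{-1}g.$$

With $q$ products we form the first $q$ vectors of the sequence $g,Dg,D^TDg,\dots$. Their squared norms are $g^T(D^TD)^jg$ for $0\le j<q$.

Write the polynomial in (9), for the chosen interval, as $\pi_q(t)=1-tp(t)$. Then $\Sigma\equiv g^Tp(D^TD)g$ is known, and $|\nu^2-\Sigma|\le\varepsilon_q\nu^2$. Take $\ell^2\equiv\Sigma/(1+\varepsilon_q)$. The bounds on $\nu$ follow from $(1+\varepsilon_q)/(1-\varepsilon_q)=F_q(\kappa_*)^2$, and those on $\mu$ from Lemma 2.1. $\square$

For $q=2d$ there is a simpler implementation. Apply $d$ steps of LSQR to $\min_y\|f-Dy\|_2$, and take for $\ell$ the estimate $\lambda_d$ of the zero initial iterate. By Lemma 2.2 this also satisfies (16). For $q=1$ and $D=D_{\rm u}$, the bounds on $\nu$ are those of [15, (46)].

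Since $\kappa_{\rm u}\kappa_{\rm p}=\kappa\chi$, we have for $\chi<\kappa$

$$\max_{\omega>0}\kappa_*=\sqrt{\kappa\chi},\qquad\text{attained at}\quad \omega_*^2\equiv\underline\sigma\,\bar\sigma\,\frac{\kappa-\chi}{\kappa\chi-1}. \tag{17}$$

The estimator uses the preconditioner when $\omega_k<\omega_*$ and discards it when $\omega_k>\omega_*$. For $q=1$ it needs only $A^Tr_k$ or $M^{-T}A^Tr_k$, both of which are determined by the LSQR run. Thus, for fixed $\chi$, the order $\sqrt\kappa$ in Theorem 3.1 is the largest possible.

## 5 Lower Bounds for All Estimators

One might hope to improve (16) by mixing the two kinds of products, by reusing the history, or by leaving Krylov subspaces altogether. In Section 5.1 we reduce the question to one about a quadratic form. Section 5.2 treats deterministic estimators and Section 5.3 randomized ones.

Except in Corollary 5.1, we fix $0<\underline\sigma<\bar\sigma$, $\chi>1$, $\theta\in(0,\infty]$, $k\ge1$ and $\omega>0$, and define $\kappa_*$ by (15).

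### 5.1 Hiding a quadratic form in an LSQR iterate

For nonsingular $W\in\mathbb R^{N\times N}$ and $s\in\mathbb R^N$, let

$$Q(W,s)\equiv s^T(W^TW+I)^{-1}s.$$

A *query* to $(W,s)$ is an evaluation of one of the following maps, where $\xi$ is a scalar:

$$\begin{aligned}v&\mapsto(Wv,\ s^Tv),&(y,\xi)&\mapsto W^Ty+\xi s,\\ y&\mapsto(W^{-1}y,\ s^TW^{-1}y),\qquad&(v,\xi)&\mapsto W^{-T}(v+\xi s).\end{aligned} \tag{18}$$

We call those in the first row *forward* queries and those in the second row *inverse* queries.

**Lemma 5.1.** *Let $1<c<\kappa_*$, $\epsilon>0$, $n=k+N$ and $m\ge2n$. There exist $\Gamma>0$, numbers $0<t_-<t_+$ with*

$$\frac{1+t_+}{1+t_-}\ge c^2,\qquad\frac{1+1/t_-}{1+1/t_+}\ge c^2, \tag{19}$$

*and an assignment of an $m\times n$ problem $(A,M,b)$ to each pair $(W,s)$, such that:*

*(i) $b$, $x_k$, $r_k$ and the history of $x_k$ do not depend on $(W,s)$, and $\omega_k=\omega$;*

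*(ii) each product can be computed from one query;*

*(iii) if $\|s\|_2\le1$ and the eigenvalues of $W^TW$ lie in $[t_-,t_+]$, then the problem is admissible and*

$$\Gamma\,Q(W,s)^{1/2}\le\nu(x_k,\theta)\le\mu(x_k,\theta)\le(1+\epsilon)\,\Gamma\,Q(W,s)^{1/2}.$$

*Proof.* Choose $\underline\sigma<\sigma_-<\sigma_+<\bar\sigma$ and $1<\chi_0<\chi$, and define

$$\delta\equiv\frac{\sigma_-^2\sigma_+^2(\chi_0^2-1)}{\chi_0^2\sigma_+^2-\sigma_-^2}\in(0,\sigma_-^2),\qquad\omega_0^2\equiv\delta+\omega^2,\qquad t_\pm\equiv\frac{\sigma_\pm^2-\delta}{\omega_0^2}.$$

Then $1+t_\pm=(\sigma_\pm^2+\omega^2)/\omega_0^2$ and $t_+/t_-=\chi_0^2\sigma_+^2/\sigma_-^2$. As $(\sigma_-,\sigma_+,\chi_0)$ tends to $(\underline\sigma,\bar\sigma,\chi)$, the ratios in (19) tend to $\kappa_{\rm u}^2$ and $\kappa_{\rm p}^2$. We fix a choice for which (19) holds.

Let $R\in\mathbb R^{k\times k}$ be upper bidiagonal, with diagonal entries $\sigma_-$ and nonzero superdiagonal entries. Put $c_1\equiv\sigma_-/\sqrt\chi$. Take the superdiagonal so small that the singular values of $R$ lie in $(\underline\sigma,\bar\sigma)$ and those of $R/c_1$ lie in $(1,\chi)$.

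Let $f\equiv R^{-T}e_1$. Its last entry $f_k$ is nonzero. With $\tau\equiv\omega(\theta^{-2}+\|R^{-1}f\|_2^2)^{1/2}$, define

$$A\equiv\begin{bmatrix}R&\eta\tau e_ks^T\\0&-\eta f_ks^T\\0&\omega_0W\\0&\sqrt\delta\,I\end{bmatrix},\qquad M\equiv\begin{bmatrix}c_1I&0\\0&c_2W\end{bmatrix},\qquad b\equiv\begin{bmatrix}f\\ \tau\\0\\0\end{bmatrix}, \tag{20}$$

and append zero rows to $A$ and $b$ as necessary. The positive constants $c_2$ and $\eta$ are chosen below, independently of $(W,s)$.

To prove (i), put $B\equiv[R;0]$, $b_0\equiv[f;\tau]$ and $h\equiv[\tau e_k;-f_k]$. We have $B^Tb_0=e_1$, the matrix $B^TB$ is unreduced tridiagonal, and $b_0$ is not in the range of $B$. Hence the bidiagonalization of $B/c_1$ started from $b_0$ produces $u_1,\dots,u_{k+1}$ and $v_1,\dots,v_k$, with

$$v_j=\pm e_j,\qquad u_j\in\operatorname{span}\{b_0,Be_1,\dots,Be_{j-1}\}.$$

Since $h$ is orthogonal to $b_0,Be_1,\dots,Be_{k-1}$, we have $h^Tu_j=0$ for $j\le k$. The history for (20) is therefore that of this small problem, padded with zeros. In particular, $x_k=[R^{-1}f;0]$, $r_k=\tau e_{k+1}$ and $\omega_k=\omega$.

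For (ii), multiplication of $[z_1;z_2]$ by $[A;M]$ requires only $Wz_2$ and $s^Tz_2$. Multiplication by $[AM^{-1};M^{-1}]$ requires only $W^{-1}z_2$ and $s^TW^{-1}z_2$, because $W$ cancels in the third block row. The transposed products similarly require one query from the second column of (18).

For (iii), first let $\eta=0$ and put $A_0\equiv[\omega_0W;\sqrt\delta I]$. The singular values of $A_0$ lie in $[\sigma_-,\sigma_+]$, and

$$\frac{\sigma_+^2}{t_+}\le\frac{\|A_0z\|_2^2}{\|Wz\|_2^2}\le\frac{\sigma_-^2}{t_-}.$$

These two bounds have ratio $\chi_0^2<\chi^2$. We can thus choose $c_2$ so that both lie in $(c_2^2,\chi^2c_2^2)$. All inequalities in (6) then hold with a margin independent of $(W,s)$. Since $\|M^{-1}\|_2$ is uniformly bounded, they persist for small $\eta>0$.

Finally, $A^Tr_k=[0;-\eta f_k\tau s]$ and, uniformly in $(W,s)$,

$$A^TA+\omega^2I=\operatorname{diag}\big(R^TR+\omega^2I,\ \omega_0^2(W^TW+I)\big)+\mathcal O(\eta).$$

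The block diagonal matrix has all eigenvalues at least $\omega^2$. It follows that

$$\nu(x_k,\theta)=(1+\mathcal O(\eta))\,\frac{\eta\,\omega|f_k|}{\omega_0}\,Q(W,s)^{1/2},\qquad\frac{\|P_Ar_k\|_2}{\|r_k\|_2}\le\frac{\eta|f_k|}{\underline\sigma}.$$

By Lemma 2.1, a sufficiently small $\eta$ and a corresponding $\Gamma$ give (iii). $\square$

### 5.2 Deterministic estimators

An estimator can decide as it proceeds how to divide its queries between the two kinds. We therefore need a single set of answers that is uninformative for every such division. The next lemma supplies it. The densities in its proof are smoothed versions of the measures that Clark [4] associated with an inner function.

**Lemma 5.2.** *Suppose that (19) holds, and let $0<\gamma<1$. There is a positive measure $\rho$ on $[t_-,t_+]$ with the following property. For all integers $q_1,q_2\ge0$ with $q\equiv q_1+q_2\ge1$, there are nonzero positive measures $\rho_\pm$ on $[t_-,t_+]$, each with at most $q+2$ atoms and mass at most 1, such that*

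$$\int t^j\,d\rho_\pm=\int t^j\,d\rho\qquad(j=-q_2,\dots,q_1-1), \tag{21}$$

$$\int\frac{d\rho_+}{1+t}\ \ge\ \Big(\frac{1+\gamma\zeta(c)^q}{1-\gamma\zeta(c)^q}\Big)^2\int\frac{d\rho_-}{1+t}. \tag{22}$$

*Proof.* Write the two ratios in (19) as $(1+\zeta_i)^2/(1-\zeta_i)^2$ for $i=1,2$, so that $\zeta(c)\le\zeta_i<1$. On the unit circle define $t(z)$ by

$$1+t(z)\equiv\frac{(1+t_-)(1+\zeta_1)^2}{|1-\zeta_1z|^2}.$$

As $\operatorname{Re}z$ increases from $-1$ to $1$, $t(z)$ increases from $t_-$ to $t_+$.

Both $t/(1+t)$ and $|1+\zeta_2z|^2$ are affine functions of $\operatorname{Re}z$. Their values at $z=1$ and $z=-1$ have the same ratio, so the two functions are proportional. Consequently, on the circle,

$$L_j(z)\equiv t(z)^j\,(1+t(z))=\text{const}\cdot z\,\frac{[(1+\zeta_2z)(z+\zeta_2)]^j}{[(1-\zeta_1z)(z-\zeta_1)]^{j+1}}.$$

Consider the Blaschke product

$$\Theta(z)\equiv\Big(\frac{\zeta_1-z}{1-\zeta_1z}\Big)^{q_1}\Big(\frac{\zeta_2+z}{1+\zeta_2z}\Big)^{q_2},$$

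which has modulus 1 on the circle. For $j$ as in (21) and $l\ge1$, the function $L_j\Theta^l$ is analytic on the closed unit disc and vanishes at 0. Its mean over the circle is therefore zero. Since $L_j$ is real on the circle, conjugation gives the same conclusion for $l\le-1$.

Now let

$$h_\pm\equiv\sum_{l\in\mathbb Z}(\pm\gamma)^{|l|}\Theta^l=\frac{1-\gamma^2}{|1\mp\gamma\Theta|^2},\qquad 0<h_\pm\le\frac{1+\gamma}{1-\gamma}.$$

By the preceding paragraph, $L_jh_\pm$ and $L_j$ have the same mean. The mean of $h_\pm$ itself is

$$\frac{1\pm\gamma\Theta(0)}{1\mp\gamma\Theta(0)},\qquad\text{where }\Theta(0)=\zeta_1^{q_1}\zeta_2^{q_2}\ge\zeta(c)^q.$$

Put $c_0\equiv(1-\gamma)/[(1+\gamma)(1+t_+)]$. Let $\rho$ and $\rho_\pm$ be the images under $z\mapsto t(z)$ of the measures with densities $c_0(1+t)$ and $c_0(1+t)h_\pm$ with respect to normalized arc length. The measure $\rho$ does not depend on $q_1,q_2$. The masses are at most 1, and (21) and (22) hold.

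Only $q+1$ continuous functions are integrated in (21) and (22). By Carathéodory's theorem, each of $\rho_\pm$ can be replaced by a measure on at most $q+2$ points that has the same mass and the same integrals of these functions. $\square$

We combine this lemma with an adversary argument of the type introduced by Nemirovsky and Yudin [17].

**Theorem 5.1.** *Let $\chi>1$, $q\ge1$, $n\ge k+2q+2$, $m\ge2n$ and $1\le F<F_q(\kappa_*)$. For every deterministic estimator using at most $q$ products, there are two admissible $m\times n$ problems with $\omega_k=\omega$ on which it receives identical information, and for which*

$$\nu_+(x_k,\theta)>F\,\mu_-(x_k,\theta).$$

*In particular, it cannot always bracket either $\nu(x_k,\theta)$ or $\mu(x_k,\theta)$ within a factor $F$.*

*Proof.* Choose $c\in(1,\kappa_*)$, $\gamma\in(0,1)$ and $\epsilon>0$ such that

$$\frac{1+\gamma\zeta(c)^q}{1-\gamma\zeta(c)^q}>(1+\epsilon)F. \tag{23}$$

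Apply Lemma 5.1 with $N\equiv n-k\ge2q+2$, and take $\rho$ from Lemma 5.2. The estimator becomes a procedure with fixed input that makes queries (18). We may assume that it makes exactly $q$ of them, and we answer them before choosing $(W,s)$.

After $q_1$ forward and $q_2$ inverse queries, put $J\equiv\{-q_2,\dots,q_1-1\}$. Initially $J$ is empty. We maintain vectors $w_j\in\mathbb R^N$ for $j\in J$, and pairs $a_i,a_i'\in\mathbb R^N$ for $i\le l$, where $l\le q_1+q_2$. The $w_j$ with $j$ even and the $a_i$ form the *right family*. The $w_j$ with $j$ odd and the $a_i'$ form the *left family*. Each $a_i$ or $a_i'$ is a unit vector orthogonal to the rest of its family, and

$$w_i^Tw_j=\int t^{(i+j)/2}\,d\rho\qquad(i,j\in J,\ i+j\text{ even}). \tag{24}$$

Call $(W,s)$ *consistent* with these vectors if $Wa_i=\sqrt{t_-}\,a_i'$ and $W^Ta_i'=\sqrt{t_-}\,a_i$ for all $i$, and if, for $j\in J$,

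$$w_j=\begin{cases}(W^TW)^{j/2}s,&j\text{ even},\\ W(W^TW)^{(j-1)/2}s,&j\text{ odd}.\end{cases}$$

A query is handled in three steps.

1. Compare its vector with the right family if it is a $v$ in (18), and with the left family if it is a $y$. If it has a nonzero component orthogonal to that family, normalize this component and add it to the family as one member of a new pair $a_{l+1},a_{l+1}'$. For the other member take any unit vector orthogonal to the other family. The query vector is now a combination of stored vectors.

2. Increase $q_1$ for a forward query, or $q_2$ for an inverse query. One index $j$ enters $J$. Choose $w_j$ to satisfy (24) and the orthogonality conditions. This is possible because (24) prescribes a Gram matrix, that of the functions $t^{j/2}$ in $L^2(\rho)$, and because each family never has more than $2q<N$ members.

3. Return the answer that any consistent pair would give. This answer is determined by the stored vectors. A forward query sends each old $w_j$ in the relevant family to $w_{j+1}$, and $s=w_0$ is now stored. An inverse query sends it to $w_{j-1}$, and $W^{-T}s=w_{-1}$ is now stored. The action on the pairs $a_i,a_i'$ is prescribed in both cases.

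Any pair consistent with the final vectors reproduces all the answers. It remains to construct two such pairs.

Take $\rho_\pm$ for the final values of $q_1,q_2$. For either sign, let the atoms be $t_i$ and their weights $p_i$. Define an $N\times N$ matrix and an $N$-vector by

$$D\equiv\operatorname{diag}(\sqrt{t_1},\sqrt{t_2},\dots,\sqrt{t_-}\,I),\qquad g\equiv[\sqrt{p_1};\sqrt{p_2};\dots;0].$$

The trailing block has order at least $q\ge l$.

If $i,j\in J$ have equal parity, then $(i+j)/2\in J$. By (21) and (24), the vectors $D^jg$ with $j\in J$ even, together with the last $l$ coordinate vectors, have the same Gram matrix as the right family. Hence an orthogonal matrix $V$ maps them to that family. In the same way, an orthogonal matrix $U$ maps the $D^jg$ with $j\in J$ odd, and the same coordinate vectors, to the left family. Then $W\equiv UDV^T$ and $s\equiv Vg$ are consistent.

Both resulting pairs satisfy the hypothesis of Lemma 5.1(iii), and

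$$Q(W_\pm,s_\pm)=\int\frac{d\rho_\pm}{1+t}.$$

That lemma, with (22) and (23), gives $\nu_+>F\mu_-$. Since $\nu\le\mu$, no interval $[\ell,F\ell]$ contains both values of $\nu$ or both values of $\mu$. $\square$

Under these assumptions on $\chi$, $m$ and $n$, Theorems 4.1 and 5.1 show that the best factor for $\nu$ is exactly $F_q(\kappa_*)$, for every $k$, $q$ and $\omega$. For $\mu$ it lies between $F_q(\kappa_*)$ and $\sqrt2F_q(\kappa_*)$. By (5), the factor $\sqrt2$ can be replaced by one that tends to 1 as $x_k$ converges in an inconsistent problem. For $\chi<\kappa$, maximizing over $\omega$ by (17) gives the value stated in the abstract.

For example, let $\kappa=10^8$ and $\chi=4$. By (9), 74 steps of LSQR, or about 150 products, reduce $\|P_Ar_k\|_2$ by a factor $10^{16}$. By (8), a guaranteed bracket for $\mu(x_k,\theta)$ within a factor 10 requires at least 2000 products in the worst case.

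### 5.3 Randomized estimators

The adversary above does not apply to a randomized estimator that may occasionally fail. For this case we return to (12): a solve with $W(C)$ reveals no more than a multiplication by $C$. We take $C$ random and use the fact that the unexplored part of a Gaussian matrix remains Gaussian. This idea, and its use to conceal a very small singular value, come from [1, 3]. We have not tried to optimize the constants.

**Theorem 5.2.** *Let $\chi>1$, $q\ge1$, $F\ge1$, $n\ge k+50q$, $m\ge2n$ and $qF\le10^{-5}\kappa_*$. No randomized estimator using at most $q$ products brackets $\mu(x_k,\theta)$ within a factor $F$, with probability at least $2/3$, on every admissible $m\times n$ problem with $\omega_k=\omega$.*

*Proof.* Apply Lemma 5.1 with $c=0.9\kappa_*$ and $\epsilon=0.1$. Put $p\equiv25q$. For $G\in\mathbb R^{p\times p}$, let

$$C\equiv\frac{\kappa_*}{4\sqrt p}\,G,\qquad W\equiv\operatorname{diag}(W(C),I),\qquad s\equiv e_{p+1}.$$

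Each query requires one multiplication by $G$ or $G^T$, and (13) gives

$$Q(W,s)=2e_1^T(4I+C^TC)^{-1}e_1. \tag{25}$$

By (19), $[t_-,t_+]$ contains $[(c^2-1)^{-1},c^2-1]$. Since $\kappa_*\ge10^5$, we have $(1+0.75\kappa_*)^2\le c^2-1$. Thus Lemma 5.1(iii) applies whenever $\|G\|_2\le3\sqrt p$.

Under the law $\mathbb P_0$, let $G$ have independent standard normal entries. For $0<\gamma<1$, let $\mathbb P_\gamma$ have density proportional to $|\det G|^{-\gamma}$ with respect to $\mathbb P_0$. We show that these laws give very different values of (25), but that $q$ multiplications cannot tell them apart.

Under $\mathbb P_0$, bidiagonalization of $G$ gives independent chi-distributed entries, the diagonal ones having $p,p-1,\dots,1$ degrees of freedom [21]. The product of the diagonal entries is $|\det G|$. Hence $\mathbb E_0|\det G|^{-\gamma}$ is finite and tends to infinity as $\gamma\to1$. On the event $\sigma_{\min}(C)>1$, the function $|\det G|^{-\gamma}$ is bounded uniformly in $\gamma$. We can therefore fix $\gamma$ with

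$$\mathbb P_\gamma(\sigma_{\min}(C)>1)\le0.01.$$

Under $\mathbb P_\gamma$ the bidiagonal entries remain independent, and each diagonal entry loses $\gamma$ degrees of freedom, which makes it stochastically smaller. The 2-norm of a nonnegative matrix is monotone in its entries. The Gaussian bound $\mathbb P_0(\|G\|_2>3\sqrt p)\le e^{-p/2}$ of [5] thus holds under $\mathbb P_\gamma$ as well.

Under $\mathbb P_0$, the reciprocal of $e_1^T(G^TG)^{-1}e_1$ is the squared distance of the first column from the span of the others. It is distributed as the square of a standard normal variable, so it is below $1/400$ with probability at most $0.04$.

Under $\mathbb P_\gamma$, orthogonal invariance shows that the right singular vector $z$ for $\sigma_{\min}(C)$ is uniform on the sphere, up to sign. The density of $\sqrt p\,z_1$ is at most $(2\pi)^{-1/2}$, so $z_1^2<1/(400p)$ with probability at most $0.04$. If $\sigma_{\min}(C)\le1$, then (25) is at least $2z_1^2/5$.

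Consequently, under each law, with probability at least $0.94$, Lemma 5.1(iii) applies and

$$Q\le Q_0\equiv\frac{12800\,p}{\kappa_*^2}\quad(\text{under }\mathbb P_0),\qquad Q\ge Q_1\equiv\frac1{1000\,p}\quad(\text{under }\mathbb P_\gamma).$$

Here $(Q_1/Q_0)^{1/2}\ge\kappa_*/(90000q)>1.1F$. Put $\mu_0\equiv1.1\,\Gamma Q_0^{1/2}$. On these two events we have $\mu\le\mu_0$ and $\mu>F\mu_0$, respectively. An estimator as in the theorem, cut off after $q$ products on all inputs, would therefore satisfy

$$\mathbb P_0(\ell\le\mu_0)+\mathbb P_\gamma(\ell>\mu_0)\ge2\cdot\tfrac23\cdot0.94>1.25. \tag{26}$$

To contradict (26), fix the estimator's random choices and reveal slightly more than it requests. After $i$ multiplications, all of $G$ will be known except a square block $G_i$ of order $p-i$, in orthonormal bases determined by the information so far. Initially $G_0=G$.

A new multiplication by $G$ needs only $G_iw$ for one unit vector $w$, which is arbitrary if nothing new is needed. Reveal $G_iw=\xi_{i+1}u$, with $\|u\|_2=1$ and $\xi_{i+1}>0$, and also reveal $G_i^Tu$. In bases beginning with $u$ and $w$,

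$$G_i=\begin{bmatrix}\xi_{i+1}&*\\0&G_{i+1}\end{bmatrix},$$

where the first row is known. A multiplication by $G^T$ is treated symmetrically.

Under $\mathbb P_0$, orthogonal invariance and induction show that $G_{i+1}$ is standard Gaussian conditionally on everything revealed. They also show that $\xi_{i+1}^2$ is chi-squared with $p-i$ degrees of freedom and independent of the earlier information.

Since $|\det G|=\xi_1\cdots\xi_q|\det G_q|$, the likelihood ratio of the revealed information under the two laws is

$$\Lambda=\prod_{i=1}^q\frac{\xi_i^{-\gamma}}{\mathbb E_0\,\xi_i^{-\gamma}}.$$

If $\xi^2$ is chi-squared with $d>2$ degrees of freedom, Jensen's inequality gives $\mathbb E\,\xi^{-2\gamma}\le(d-2)^{-\gamma}$ and $\mathbb E\,\xi^{-\gamma}\ge d^{-\gamma/2}$. Hence

$$\mathbb E_0\Lambda^2\le\prod_{d=p-q+1}^p\frac d{d-2}=\frac{p(p-1)}{(p-q)(p-q-1)}\le\frac{25}{23}.$$

The total variation distance between the two laws of the revealed information is thus

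$$\tfrac12\mathbb E_0|\Lambda-1|\le\tfrac12\sqrt{2/23}<0.15.$$

Averaging over the estimator's random choices bounds the left side of (26) by $1.15$, a contradiction. $\square$

For $F\ge2$, (8) and Theorem 4.1 show that $\lceil5\kappa_*/F\rceil$ products suffice, while $n$ products recover $A$ completely. For $\chi>1$, $n>k$ and $m\ge2n$, the least number $q_F$ of products needed to bracket $\mu(x_k,\theta)$ within a factor $F\ge2$, with or without randomization, therefore satisfies

$$\Big\lfloor\min\Big\{\frac{n-k}{50},\ \frac{\kappa_*}{10^5F}\Big\}\Big\rfloor\le q_F\le\min\Big\{n,\ \Big\lceil\frac{5\kappa_*}F\Big\rceil\Big\}. \tag{27}$$

The proof used only the ability to distinguish $\mu\le\mu_0$ from $\mu>F\mu_0$. The lower bound thus also holds for testing $\mu$ against a given tolerance.

If $\chi=1$, the first LSQR iterate is exact. The difficulty remains, however, for an approximation obtained in some other way.

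**Corollary 5.1.** *Let $\chi=1$, $\bar\sigma=1/\underline\sigma=\sqrt\kappa$, $q\ge1$, $F\ge1$, $m>n\ge50q$ and $qF\le10^{-5}\sqrt\kappa$. No randomized method that is given $b$, $x$ and $b-Ax$, and uses at most $q$ products, brackets $\mu(x,\theta)$ within a factor $F$ with probability at least $2/3$ for all admissible $m\times n$ problems and all $x\ne0$. This remains true if $A=[M;0]$ with $M$ upper triangular, so that one product solves (1).*

*Proof.* Take $W$ and $s$ as in the preceding proof, with $\kappa_*=\sqrt\kappa$, and set $M\equiv W$ and $A\equiv[W;0]$. The problem is admissible when $\|G\|_2\le3\sqrt p$.

Let $x\equiv e_1$, $r\equiv[s/10;\tau e_1]$ and $b\equiv Ax+r$, where $\tau$ is chosen so that $\|r\|_2^2=\theta^{-2}+1$. These vectors do not depend on $G$, and $\omega=1$. Since $W^Ts=s$, we have $\nu=\Gamma Q(W,s)^{1/2}$ with $\Gamma\equiv1/(10\|r\|_2)$. Lemma 2.1 gives $\nu\le\mu\le1.1\nu$. The remainder of the preceding proof is unchanged. $\square$

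## 6 Conclusion

The two quantities estimated in [15] respond very differently to preconditioning. A delay proportional to $\chi$ determines $\|P_Ar_k\|_2$ within a constant factor. For $\mu(x_k,\theta)$, even a complete run of LSQR can leave an uncertainty of order $\sqrt\kappa$ when $\chi$ is fixed.

Extra products are therefore unavoidable in general. For $\chi>1$ and large enough dimension, the best deterministic factor for $\nu(x_k,\theta)$ with $q$ products is exactly $F_q(\kappa_*)$, and that for $\mu(x_k,\theta)$ is at most $\sqrt2$ times larger. For even $q$, the optimal method is to apply $\lambda_d$ to a damped LS problem, keeping the preconditioner only when $\kappa_{\rm p}<\kappa_{\rm u}$. This is cheap when $\omega_k\le\underline\sigma$, where $\kappa_*\le\sqrt2\chi$, and when $\omega_k\ge\bar\sigma$, where $\kappa_*\le\sqrt2$. For $\chi<\kappa$, its cost peaks at the geometric mean $\sqrt{\kappa\chi}$.

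These lower bounds concern the measurement of $\mu$ for a given iterate. They do not prevent stopping safely, though possibly late, with a test based on $\|P_Ar_k\|_2$. Nor do they apply when one can solve directly with $M^TM+\omega_k^2I$, as with diagonal scaling or the sketched estimates of [8, 14]. Our results show that solves with $M$ and $M^T$ cannot cheaply replace that shifted solve.
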